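# A Quarter-Turn Theorem for Rigid Loads with Coplanar Hooks, and Their Global Stabilization by Confining Drone Formations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rigid load hanging from three or more drones can have several equilibria, so positioning the drones does not by itself position the load. This paper shows where the unwanted equilibria can lie. The hooks are coplanar, the center of mass is in or under their polygon, and the commanded formation, seen from above, is a scaled copy of that polygon. Each drone has its thrust vector as input and runs a PD law with a barrier on relative position errors. For all masses, gains and cable lengths, every equilibrium at which the load is turned by less than 90° is proved to be a global minimizer of the potential energy. This angle cannot be increased. Under explicit geometric conditions, the cables and the barrier make a quarter turn impossible. The set of minimizers is then asymptotically stable from every state allowed by the barrier, although the feedback is continuous, the load is not measured, and the cables may slacken and snap taut. For vertical cables, the condition is that they be shorter than $1/\sqrt2$ times the width of the polygon, less a margin for the barrier. This constant is sharp, and a slow integrator then gives exact convergence of the full pose with unknown masses, inertia and center of mass. For a regular polygon with centered mass, a suitably spread formation works for every cable length.

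## 1 Introduction

Cables allow a team of drones to lift objects that are too heavy or too large for one vehicle. The simplest way to operate such a team is to regulate the positions of the drones and let gravity place the load. This requires no sensor on the load and almost no model. Its reliability rests on one question: once the drones are told where to go, is it certain where the load ends up?

Zhang, Fang, Liang, Lin and He [1] answer this question for two drones and a bar in a vertical plane. Their energy-based controller contains a barrier that limits the distance between the drones. They show by a case analysis that the equilibrium is unique, assuming that the masses are known, the cables are always taut, and all angles remain in $(-\pi/2,\pi/2)$. The present paper grows out of two features of that work. The right angle in its assumption turns out to be an exact threshold for spatial loads. The barrier, introduced for safety, can enforce this angle bound so that it need not be assumed.

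Compared with the planar bar, a spatial rigid load raises three difficulties. 1) Its statics are nonconvex. With three taut cables and fixed anchors, the equilibrium equations already have up to 156 complex solutions [2]. 2) A freely rotating attitude cannot be globally stabilized by continuous feedback [3]. 3) Large motions slacken the cables and cause impacts, so the usual invariance principle does not apply directly.

The first difficulty was identified for aerial transport by Michael, Fink and Kumar [4]. The closest earlier work on it is that of Fink et al. [5], who use a convex relaxation to obtain constraints on the robots that select a unique load pose. Collard and Cardou [6] compute the lowest pose by branch and bound. Certifying the lowest pose does not by itself exclude other equilibria, which is what a convergence proof needs.

On the control side, Sreenath and Kumar [7] model slack cables for motion planning. Lee [8] controls a rigid load using feedback of the load and cable states, with the cables treated as rigid links. Equilibria and stability of a beam carried by two robots are analyzed in [9,10]. Passivity-based designs [11] avoid load feedback, but passivity alone does not tell which equilibrium is reached. Recent work treats slack intervals of bounded duration [12], estimates load shares from tension measurements up to a bounded error [13], and describes the local stiffness of a point load under position-controlled drones [14].

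The main contributions are as follows. All concern $n\ge3$ drones with unbounded thrust vectors as inputs, coplanar hooks with the center of mass in or under their polygon, and a commanded formation that is a scaled copy of this polygon when seen from above.

1. Every equilibrium within a quarter turn of the nominal attitude is a global energy minimizer (Theorem 1). No smallness, symmetry or tautness is assumed, and the angle is sharp.
2. If the formation excludes a quarter turn, a continuous memoryless controller without load measurements makes the set of minimizers uniformly globally asymptotically stable, through arbitrary slack phases and impacts (Theorem 2). Section 4 gives explicit formations for which this set is a single level pose.
3. For vertical cables satisfying the same condition, the drones and the full pose of the load converge exactly to their targets when only an upper bound on the weights is known (Theorem 3).

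The proof of Theorem 1 combines three classical ideas: the stress energy of rigidity theory [15], Wahba's problem [16], and the inertia theorem for matrices [17]. The new point is that for these formations the resulting Wahba matrix is block triangular with nonnegative spectrum, whatever the tensions are.

Section 2 sets up the model. Section 3 presents the controller and the three theorems. Section 4 constructs confining formations and proves sharpness. Section 5 concludes, and the appendices prove the lemmas.

## 2 System Model Development

Let $\hat z$ be the upward unit vector, and identify horizontal vectors with elements of $\mathbb R^2$. A subscript $z$ denotes a vertical component. Drone $i\in\{1,\dots,n\}$ has mass $m_i>0$, position $\xi_i$, velocity $v_i$ and thrust vector $F_i$. As in the outer loop of [1], $F_i$ is the control input.

The load has mass $m_0>0$, inertia matrix $J\succ0$, center of mass $c$, attitude $R\in SO(3)$ and spatial angular velocity $\omega$. The rotation angle of $R$ is denoted by $\vartheta(R)\in[0,\pi]$. The hooks and the cable vectors are
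$$p_i=c+R(b_i+d\hat z),\qquad r_i=\xi_i-p_i,\qquad |r_i|\le l_i, \tag{1}$$
where $l_i>0$ is the length of cable $i$.

**Assumption 1.** The vectors $b_i$ are horizontal, the origin is interior to their convex hull in $\mathbb R^2$, and $d\ge0$. No hook is at the center of mass.

This covers a panel slung from its corners, or a box slung from its top face. The assumption concerns the load only and places no restriction on its motion.

The cables are massless and can only pull. The equations of motion are
$$\begin{aligned}
m_i\,dv_i&=(F_i-m_ig\hat z)\,dt-r_i\,d\Lambda_i,\\
m_0\,d\dot c&=-m_0g\hat z\,dt+\textstyle\sum_i r_i\,d\Lambda_i,\\
d(RJR^T\omega)&=\textstyle\sum_i(p_i-c)\times r_i\,d\Lambda_i .
\end{aligned}\tag{2}$$
Here $\Lambda_i$ is a nonnegative, locally finite measure supported on the times at which $|r_i|=l_i$. Its atoms are impacts. Other contacts between bodies or cables are not modeled.

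A *solution* is a locally Lipschitz motion satisfying (1) and (2), with right-continuous velocities of locally bounded variation, along which the cables create no energy. That is, on every time interval the kinetic plus gravitational energy increases by at most $\int\sum_iF_i\cdot v_i\,dt$. Elastic impacts, inelastic impacts and accumulations of impacts are all allowed. The gradients of the active constraints are independent, since each involves a different drone. For the existence theory of such systems with analytic data, see [18]. The results below hold for every solution on $[0,\infty)$ and do not use uniqueness.

The commanded positions are
$$\xi_{id}=o+\beta b_i+h_i\hat z,\qquad \beta>0, \tag{3}$$
with arbitrary heights $h_i$. A shift of the center of mass only changes $o$, so choosing (3) requires only the shape of the hook polygon. We take $o=0$.

The *vertical formation* is the case $\beta=1$, $h_i=l_i$. For it, the control target is
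$$\xi_i\to\xi_{id},\qquad p_i\to\xi_{id}-l_i\hat z,\qquad R\to I,\qquad v_i,\dot c,\omega\to0. \tag{4}$$

## 3 Control Development

### 3.1 Outer Loop Controller Design

Define the errors $e_i=\xi_i-\xi_{id}$ and $e_{ij}=e_i-e_j$. Write $e=(e_i)_i$, $v=(v_i)_i$ and $e_z=(e_{iz})_i\in\mathbb R^n$. Let $\mathcal G$ be a connected undirected graph on the drones. The control inputs are
$$F_i=u_i\hat z-k_pe_i-k_dv_i-\sum_{j:\,ij\in\mathcal G}\frac{\sigma\rho\,e_{ij}}{(\rho-|e_{ij}|^2)^2}, \tag{5}$$
where $k_p,k_d,\sigma,\rho>0$. The feedforward $u\in\mathbb R^n$ need not match the weights.

A configuration $q=(\xi,c,R)$ is *admissible* if it satisfies (1) and $|e_{ij}|^2<\rho$ on every edge. The set $\mathcal Q$ of admissible configurations is assumed nonempty. Throughout, "global" means for all initial configurations in $\mathcal Q$ and all initial velocities. Put
$$\begin{aligned}
U(e)&=\frac{k_p}2|e|^2+\sum_{ij\in\mathcal G}\frac{\sigma|e_{ij}|^2}{2(\rho-|e_{ij}|^2)},\\
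P_u(q)&=U(e)+m_0gc_z+\sum_i(m_ig-u_i)e_{iz},\\
G_i&=(u_i-m_ig)\hat z-\nabla_{e_i}U .
\end{aligned}\tag{6}$$
Then $F_i-m_ig\hat z=G_i-k_dv_i$, and $P_u$ is the closed-loop potential energy.

Since $|c-\xi_1|$ is bounded, $P_u\ge U(e)-C(1+|e|)$ for $u$ in any compact set. Hence $P_u$ has compact sublevel sets in $\mathcal Q$ and attains its minimum $P^*(u)$. The function $P^*$ is finite and concave, so it is locally Lipschitz.

With $\mathcal K$ the total kinetic energy, choose the Lyapunov function
$$V=\mathcal K+P_u(q)-P^*(u)\ge0 .$$
For $u$ in a compact set,
$$\mathcal K+U(e)\le C(1+V). \tag{7}$$
While $u$ is constant, every solution satisfies
$$V(t)+k_d\int_s^t|v|^2\le V(s),\qquad s\le t. \tag{8}$$

**Remark 1.** Law (5) is a spatial, $n$-drone form of the controller of [1], without its swing-rate term. Each drone uses its own position and velocity and the positions of its neighbors.

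**Remark 2.** By (7) and (8), no solution reaches the barrier or escapes in finite time. At all times and for all pairs,
$$|e_i-e_j|<\varepsilon:=\sqrt\rho\,\operatorname{diam}\mathcal G .$$
The drones therefore stay apart if their commanded distances exceed $\varepsilon$.

### 3.2 Equilibrium Analysis

By (2), a configuration $q\in\mathcal Q$ is an equilibrium exactly when there are $\lambda_i\ge0$, with $\lambda_i=0$ if $|r_i|<l_i$, such that
$$G_i=\lambda_ir_i,\qquad \sum_iG_i=m_0g\hat z,\qquad \sum_i(p_i-c)\times G_i=0. \tag{9}$$
Hook $i$ is called *loaded* if $\lambda_i>0$.

**Theorem 1 (quarter-turn theorem).** *Let Assumption 1 hold, and consider formation (3) and controller (5) with any positive gains and any constant $u$. Every equilibrium $q^\circ$ with $\vartheta(R^\circ)<\pi/2$ minimizes $P_u$ over all of $\mathcal Q$. If the loaded hooks at $q^\circ$ are not collinear, then $q^\circ$ is the only minimizer, and every other equilibrium has $\vartheta(R)\ge\pi/2$.*

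**Proof.** The proof has two steps.

**Step 1.** Replace the cables and the barrier by linear springs. For coefficients $\lambda_i,\kappa,\kappa_{ij},f_0\ge0$ and $f_i\in\mathbb R$, define on all of $(\mathbb R^3)^{n+1}\times SO(3)$ the function
$$W(q)=\frac12\sum_i\lambda_i|r_i|^2+\frac\kappa2|e|^2+\frac12\sum_{ij\in\mathcal G}\kappa_{ij}|e_{ij}|^2+f_0c_z+\sum_if_ie_{iz}. \tag{10}$$

**Lemma 1.** *Every stationary point of $W$ with $\vartheta(R)<\pi/2$ is a global minimizer of $W$. It is the only minimizer if $\kappa>0$ and the hooks with $\lambda_i>0$ are not collinear.*

The proof is in Appendix A.

Take the $\lambda_i$ from (9) at $q^\circ$, and set
$$\kappa=k_p,\qquad \kappa_{ij}=\frac{\sigma\rho}{(\rho-|e^\circ_{ij}|^2)^2},\qquad f_0=m_0g,\qquad f_i=m_ig-u_i. \tag{11}$$
The derivatives of $W$ at $q^\circ$ with respect to $\xi_i$, $c$ and the attitude are
$$\lambda_ir_i-G_i,\qquad m_0g\hat z-\sum_i\lambda_ir_i,\qquad -\sum_i(p_i-c)\times\lambda_ir_i. \tag{12}$$
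They vanish by (9). Hence $q^\circ$ minimizes $W$.

**Step 2.** The function $s\mapsto\sigma s/(2(\rho-s))$ is convex on $[0,\rho)$, and its slope at $|e^\circ_{ij}|^2$ is $\kappa_{ij}/2$. Also $\lambda_i|r_i^\circ|^2=\lambda_il_i^2$. Therefore every $q\in\mathcal Q$ satisfies
$$P_u(q)-P_u(q^\circ)\ \ge\ W(q)-W(q^\circ)+\frac12\sum_i\lambda_i\big(l_i^2-|r_i|^2\big)\ \ge\ 0 .$$
If the loaded hooks are not collinear, equality forces $q=q^\circ$ by Lemma 1. Any other equilibrium with $\vartheta<\pi/2$ would be a second minimizer, so none exists. ∎

**Remark 3.** The same proof applies to cables hung from fixed anchors $\xi_{id}$. One sets $e=0$ and deletes the corresponding variables.

### 3.3 Stability Analysis

Call the formation *confining* if $\vartheta(R)<\pi/2$ on the closure of $\mathcal Q$. This closure is compact modulo translations of the whole system, so then $\vartheta\le\vartheta_0$ on $\mathcal Q$ for some $\vartheta_0<\pi/2$. The property is purely geometric. Let $\mathcal M$ be the set of rest states whose configuration minimizes $P_u$.

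**Theorem 2.** *Let Assumption 1 hold, and consider formation (3) and controller (5) with any positive gains and any constant $u$.*

*(i) The set $\mathcal M$ is Lyapunov stable, and every solution with $\limsup_{t\to\infty}\vartheta(R(t))<\pi/2$ converges to $\mathcal M$.*

*(ii) If the formation is confining, $\mathcal M$ is uniformly globally asymptotically stable.*

Two lemmas take the place of the invariance principle. In both, $\vartheta_0<\pi/2$ and a compact set $\mathcal U\subset\mathbb R^n$ are fixed. Define
$$\operatorname{res}(q,u)=\sum_i\Big|G_i-\frac{|G_i|}{l_i}r_i\Big|+\Big|\sum_iG_i-m_0g\hat z\Big|+\Big|\sum_i(p_i-c)\times G_i\Big| .$$
By (9), this residual vanishes exactly at equilibria.

**Lemma 2.** *For every $\eta>0$ there is $\delta>0$ such that $P_u(q)-P^*(u)\le\eta$ whenever $q\in\mathcal Q$, $u\in\mathcal U$, $\vartheta(R)\le\vartheta_0$ and $\operatorname{res}(q,u)\le\delta$.*

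The next lemma says that the load cannot hide energy from drones that are nearly at rest. Given numbers $E_k\ge1$, call a sequence $x_k$ *negligible* if $x_kE_k^N\to0$ for every $N\ge0$. For bounded $E_k$, this just means $x_k\to0$.

**Lemma 3.** *For every $\eta>0$, every sufficiently large $T$ has the following property. Consider a sequence of solutions on $[0,T]$, indexed by $k$, with piecewise constant $u(t)\in\mathcal U$, $\vartheta(R)\le\vartheta_0$ and $V\le E_k$. If $\int_0^T|v|^2$ and $\sup_t|u(t)-u(0)|$ are negligible, then for all large $k$ there is $t\in[0,T]$ with $V(t)\le\eta$.*

The proofs are in Appendices B and C.

**Proof of Theorem 2.** The function $V$ is continuous, has compact sublevel sets, and vanishes exactly on $\mathcal M$. Stability and uniform boundedness follow from (8).

Fix $\vartheta_0<\pi/2$ and $V_0,\eta>0$, and take $T$ from Lemma 3. There is $\delta>0$ such that every solution on $[0,T]$ with
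$$\vartheta\le\vartheta_0,\qquad V(0)\le V_0,\qquad k_d\int_0^T|v|^2\le\delta$$
has $V(T)\le\eta$. Otherwise there would be a sequence of such solutions with $\int_0^T|v|^2\to0$ and $V>\eta$ throughout. This contradicts Lemma 3 with $E_k=1+V_0$.

By (8), among any $\lfloor V_0/\delta\rfloor+1$ consecutive intervals of length $T$, one dissipates at most $\delta$. So every solution with $V(0)\le V_0$ and $\vartheta\le\vartheta_0$ satisfies
$$V(t)\le\eta\qquad\text{for }t\ge(\lfloor V_0/\delta\rfloor+1)T .$$
This proves (ii). Applied after a shift of time, it proves (i). ∎

**Remark 4.** Part (ii) does not conflict with [3]. The cables and the barrier keep the attitude in a contractible part of $SO(3)$ at every energy. Moreover, cables cannot push, so the inverted-link equilibria of rigid-link models are absent.

### 3.4 Unknown Masses

Consider the vertical formation. Let $q^d$ be the target configuration in (4), given by $e=0$, $R=I$ and $p_i=b_i$. By Assumption 1 there are $\alpha_i>0$ with $\sum\alpha_i=1$ and $\sum\alpha_ib_i=0$. For
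$$u_i^\circ=(m_i+\alpha_im_0)g, \tag{13}$$
the configuration $q^d$ satisfies (9) with all hooks loaded. By Theorem 1, it is the only minimizer of $P_{u^\circ}$.

When (13) is unknown, each drone learns its feedforward from its own height error. Fix any $\tau,\gamma>0$, and let $\mathcal U=[0,u_{\max}]^n$. Starting from any $u\in\mathcal U$, update at the times $j\tau$, $j=1,2,\dots$, by
$$u_i\leftarrow\operatorname{proj}_{[0,u_{\max}]}\big(u_i-\gamma_je_{iz}\big),\qquad \gamma_j=\frac{\gamma}{(j+1)\ln(j+1)}. \tag{14}$$
This is related to iterative gravity learning [19], but it does not wait for the system to settle.

**Theorem 3.** *Let Assumption 1 hold, and consider the vertical formation with controller (5), (14) and $u_{\max}\ge(m_0+\max_im_i)g$. Every solution with $\limsup_{t\to\infty}\vartheta(R(t))<\pi/2$ achieves (4). In particular, if the formation is confining, every solution achieves (4).*

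**Proof.** The proof has three steps.

**Step 1: $V\to0$.** Update $j$ changes $u$ by at most $\gamma_j|e_z|$. By (7) and the Lipschitz continuity of $P^*$, it raises $V$ by at most $C\gamma_j(1+V)$. Between updates (8) holds. Since $\sum_{i\le j}\gamma_i=O(\ln\ln j)$, the function $V$ grows at most like a power of $\ln t$.

Fix $\eta>0$, and take $T=M\tau$ in Lemma 3 with $M$ an integer. On the block $[kT,(k+1)T]$, for large $k$, we have $\vartheta\le\vartheta_0<\pi/2$ and $V\le E_k:=C(\ln k)^C$. Three quantities are therefore negligible: the gain $\gamma_{kM}$, the variation of $u$ on the block, and the sum $\iota_k$ of the upward jumps of $V$ on the block.

Write $V_k=V(kT)$, and let $D_k$ be the integral of $k_d|v|^2$ over the block. Then $V_{k+1}\le V_k+\iota_k-D_k$.

Suppose that infinitely many $k$ satisfy both $V_{k+1}>2\eta$ and $D_k\le\iota_k+\gamma_{kM}$. Lemma 3 applies to these blocks and gives $V_{k+1}\le\eta+\iota_k$ for the large ones, a contradiction. Thus, for all large $k$,
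$$V_{k+1}\le2\eta\qquad\text{or}\qquad V_{k+1}\le V_k-\gamma_{kM}.$$
Since $\sum_k\gamma_{kM}=\infty$, the sequence $V_k$ eventually enters $[0,2\eta]$ and stays there. Within a block, $V\le V_k+\iota_k$. As $\eta$ is arbitrary, $V\to0$. In particular, the state stays in a compact set and all velocities tend to zero.

**Step 2: $u$ approaches the set $\mathcal U^*$ of maximizers of $P^*$ on $\mathcal U$.** This is the standard subgradient argument [20]. Let $u^*\in\mathcal U^*$ be nearest to $u$. Just before update $j$,
$$P^*(u^*)\le P_{u^*}(q)=P_u(q)+(u-u^*)\cdot e_z\le P^*(u)+V+(u-u^*)\cdot e_z .$$
Let $s_j=\operatorname{dist}(u,\mathcal U^*)$ at that moment. Projection is nonexpansive, so
$$s_{j+1}^2\le s_j^2-2\gamma_j\big(P^*(u^*)-P^*(u)-V\big)+\gamma_j^2|e_z|^2 .$$
Fix $s>0$. By compactness, $P^*(u^*)-P^*(u)\ge a>0$ whenever $s_j\ge s$. For large $j$, the condition $s_j\ge s$ therefore implies $s_{j+1}^2\le s_j^2-a\gamma_j$. Since $\sum\gamma_j=\infty$ and $|s_{j+1}-s_j|\to0$, we get $\limsup s_j\le s$. Hence $s_j\to0$.

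**Step 3: identification of the limit.** At the target, $P_u(q^d)=-m_0gd$ for every $u$. Thus $P^*\le-m_0gd$, with equality at $u^\circ\in\mathcal U$.

Let $(q,u^*)$ be a limit point of the solution. By Steps 1 and 2,
$$P_{u^*}(q)=P^*(u^*)=-m_0gd .$$
So $q^d$ also minimizes $P_{u^*}$. The constraint gradients are independent, so $q^d$ satisfies (9). This means that the numbers $T_i=u_i^*-m_ig$ obey $T_i\ge0$, $\sum T_i=m_0g$ and $\sum T_ib_i=0$. Substitution into (6) gives
$$0=P_{u^*}(q)+m_0gd=U(e)+\sum_iT_i(l_i-r_{iz})+m_0gd(1-R_{33}).$$
All terms are nonnegative, so $e=0$. Then $P_{u^\circ}(q)=P_{u^*}(q)=P^*(u^\circ)$, and therefore $q=q^d$. ∎

## 4 Confining Formations and Sharpness

### 4.1 Two Families of Confining Formations

Let $w$ be the width of the hook polygon, that is, the least distance between two parallel lines enclosing it.

**Corollary 1 (vertical cables).** *Let Assumption 1 hold, and consider the vertical formation with*
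$$2\max_il_i+\varepsilon<\sqrt2\,w. \tag{15}$$
*This formation is confining. With feedforward (13), the target rest state is uniformly globally asymptotically stable. With update (14) and $u_{\max}$ as in Theorem 3, every solution achieves (4).*

**Proof.** Suppose that a configuration in the closure of $\mathcal Q$ has $\vartheta\ge\pi/2$. Let $\mu$ be a horizontal unit vector orthogonal to the rotation axis. For any $x$, with $x_\perp$ its component orthogonal to the axis,
$$\begin{aligned}|(\beta I-R)x|^2&=(\beta-1)^2|x|^2+2\beta(1-\cos\vartheta)|x_\perp|^2\\&\ge(\beta-1)^2|x|^2+2\beta(\mu\cdot x)^2 .\end{aligned} \tag{16}$$
From (1) and (3),
$$r_i-r_j=e_{ij}+(\beta I-R)(b_i-b_j)+(h_i-h_j)\hat z. \tag{17}$$
Choose $i,j$ with $\mu\cdot(b_i-b_j)\ge w$. For $\beta=1$ and $h_i=l_i$, these relations give
$$\sqrt2\,w\le l_i+l_j+|l_i-l_j|+\varepsilon,$$
contradicting (15). The remaining claims follow from Theorems 1–3. ∎

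For example, take four hooks at the corners of a $1.5\,\mathrm m\times2.4\,\mathrm m$ rectangle, cables of $0.9\,\mathrm m$, the complete graph, and $\sqrt\rho=0.3\,\mathrm m$. Then (15) holds. The conclusion is valid for every inertia, every position of the center of mass in or under the open rectangle, and all positive $k_p,k_d,\sigma$.

Longer cables can be handled by spreading the formation.

**Corollary 2 (any cable length).** *Let $d\ge0$, and let the $b_i$ form a regular $n$-gon of circumradius $b$ centered at the origin. Take the complete graph, equal heights $h_i$, equal constants $u_i-m_ig$, and any common length $l>0$. Choose $\beta$ and then $\rho$ so that*
$$\max\{1,\ l/b+\tfrac12\}\le\beta<l/b+1,\qquad l+\varepsilon<b\sqrt{\beta^2-\beta+1},$$
*which is always possible. Then a single rest state, with $R=I$ and $c$ on the axis of the formation, is uniformly globally asymptotically stable.*

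**Proof.** The choice is possible because $\sqrt{\beta^2-\beta+1}>\beta-\frac12\ge l/b$.

Write bars for averages over $i$. By (17),
$$(\beta I-R)b_i=(r_i-\bar r)-(e_i-\bar e).$$
The root mean square of the right side is at most $l+\varepsilon$. If $\vartheta\ge\pi/2$, then by (16) that of the left side is at least $b\sqrt{\beta^2-\beta+1}$, because the mean of $(\mu\cdot b_i)^2$ is $b^2/2$. So the formation is confining.

To find an equilibrium, take $R=I$, $e_i=-sb_i+z\hat z$ and
$$r_i=(\beta-1-s)b_i+\sqrt{l^2-(\beta-1-s)^2b^2}\ \hat z .$$
Choose $z$ so that $G_{iz}=m_0g/n$. By symmetry, the horizontal part of $G_i$ is $f(s)b_i$, where $f$ is continuous, $f(0)=0$, $f(s)>0$ for $s>0$, and $f\to\infty$ at the barrier. Conditions (9) reduce to
$$f(s)\sqrt{l^2-(\beta-1-s)^2b^2}=\frac{m_0g}{n}(\beta-1-s).$$
For $\beta=1$, take $s=0$. Otherwise the left side is smaller at $s=0$, and it is larger as $s$ approaches $\beta-1$ or the barrier, whichever comes first. Hence an equilibrium with all hooks loaded exists. Theorems 1 and 2 complete the proof. ∎

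For $l=2b$, one may take $\beta=2.5$, and the cables lean by less than $49^\circ$ at rest. As $l/b$ grows they approach the horizontal, so this design costs thrust.

### 4.2 Sharpness

**Proposition 1.** *Let $l,\eta>0$. For some $n$ there is a load satisfying Assumption 1, with $w>\sqrt2\,l-\eta$, that has the following property. In the vertical formation with $l_i=l$, for all small $\rho$, all $k_p,k_d,\sigma>0$ and every constant $u$, there is an equilibrium with $\vartheta(R)<\pi/2+\eta$ that is not even a local minimizer of $P_u$.*

Thus neither the angle $\pi/2$ in Theorem 1 nor the constant $\sqrt2$ in (15) can be increased.

**Proof.** For small $\delta>0$, let $R$ have $\cos\vartheta=-\delta$ and unit axis $\hat a$ with $\hat a_z^2=\delta/(1+\delta)$. Then
$$R_{33}=\hat a_z^2+(1-\hat a_z^2)\cos\vartheta=0 .$$
In the horizontal plane, consider
$$\mathcal E=\{x:\ |l\hat z+(I-R)x|\le l\}.$$
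The map $I-R$ sends this plane bijectively onto $\hat a^\perp$, with norm at most $\sqrt{2(1+\delta)}$. It sends $\mathcal E$ onto a disc of radius $l/\sqrt{1+\delta}$. So $\mathcal E$ is a filled ellipse containing a disc of diameter $\sqrt2\,l/(1+\delta)$.

The point $x_1=0$ lies on its boundary. The point $x_c=\frac l2R^T\hat z$ is horizontal, and it is interior because $|l\hat z+(I-R)x_c|=l/\sqrt2$. For small $\delta$, choose interior points $x_2,\dots,x_n\ne x_c$ such that the convex hull of all the $x_i$ has $x_c$ in its interior and has width greater than $\sqrt2\,l-\eta$. Put $b_i=x_i-x_c$ and $d=0$.

Let $e$ minimize $U(e)+\sum_i(m_ig-u_i)e_{iz}+m_0ge_{1z}$ inside the barrier. Then $G_1=m_0g\hat z$, and $G_i=0$ for $i\ge2$. Give the load the attitude $R$, and place it so that $r_1=l\hat z$. By (17),
$$r_i=l\hat z+(I-R)x_i+e_{i1},$$
so all other cables are slack when $\varepsilon$ is small. Moreover $c=p_1+\frac l2\hat z$, so (9) holds. A small rotation about a horizontal axis through $p_1$ is admissible and lowers $c$. ∎

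## 5 Conclusion

For a rigid load with coplanar hooks and center of mass in or under their polygon, hung from a scaled copy of that polygon, every equilibrium within a quarter turn is a global energy minimizer. A distance barrier between the drones can therefore do more than prevent collisions. In a confining formation, it makes a PD law globally stabilizing without load measurements and without any assumption on cable tension. With vertical cables, a slow integrator also removes the need to know the masses and the center of mass.

The results concern the outer loop and give no convergence rate. Attitude dynamics of the drones, thrust limits, noncoplanar hooks and flight tests are left for future work.

## References

[1] P. Zhang, Y. Fang, X. Liang, H. Lin, W. He. Nonlinear cooperative control of double drone-bar transportation system. arXiv:2011.07515, 2020.

[2] M. Carricato. Direct geometrico-static problem of underconstrained cable-driven parallel robots with three cables. *J. Mechanisms and Robotics* 5(3), 2013.

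[3] S. P. Bhat, D. S. Bernstein. A topological obstruction to continuous global stabilization of rotational motion and the unwinding phenomenon. *Systems & Control Letters* 39, 2000.

[4] N. Michael, J. Fink, V. Kumar. Cooperative manipulation and transportation with aerial robots. *Autonomous Robots* 30, 2011.

[5] J. Fink, N. Michael, S. Kim, V. Kumar. Planning and control for cooperative manipulation and transportation with aerial robots. *Int. J. Robotics Research* 30(3), 2011.

[6] J.-F. Collard, P. Cardou. Computing the lowest equilibrium pose of a cable-suspended rigid body. *Optimization and Engineering* 14, 2013.

[7] K. Sreenath, V. Kumar. Dynamics, control and planning for cooperative manipulation of payloads suspended by cables from multiple quadrotor robots. *Robotics: Science and Systems*, 2013.

[8] T. Lee. Geometric control of quadrotor UAVs transporting a cable-suspended rigid body. *IEEE Trans. Control Systems Technology* 26(1), 2018.

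[9] M. Tognon, C. Gabellieri, L. Pallottino, A. Franchi. Aerial co-manipulation with cables: the role of internal force for equilibria, stability, and passivity. *IEEE Robotics and Automation Letters* 3(3), 2018.

[10] C. Gabellieri, M. Tognon, D. Sanalitro, A. Franchi. Equilibria, stability, and sensitivity for the aerial suspended beam robotic system subject to parameter uncertainty. arXiv:2302.07031, 2023.

[11] K. Mohammadi, S. Sirouspour, A. Grivani. Passivity-based control of multiple quadrotors carrying a cable-suspended payload. *IEEE/ASME Trans. Mechatronics* 27(4), 2022.

[12] H. Hajieghrary, P. Schmitt. Passive fault tolerance through tension-to-thrust feed-forward: hybrid input-to-state stability for decentralized multi-UAV slung-load transport under abrupt cable severance. arXiv:2605.05339, 2026.

[13] H. Hajieghrary, B. Walter, P. Schmitt, M. Hurtado. Decentralized geometric control for cable-suspended payload transport with adaptive mass estimation. arXiv:2607.00024, 2026.

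[14] A. Franchi, A. Afifi. Passive Cartesian stiffness in cable-suspended aerial manipulation via movable compliant anchors. arXiv:2609.40102, 2026.

[15] R. Connelly. Rigidity and energy. *Inventiones Mathematicae* 66, 1982.

[16] G. Wahba. A least squares estimate of satellite attitude. *SIAM Review* 7, 1965.

[17] A. Ostrowski, H. Schneider. Some theorems on the inertia of general matrices. *J. Math. Anal. Appl.* 4, 1962.

[18] P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Rational Mech. Anal.* 154, 2000.

[19] A. De Luca, S. Panzieri. An iterative scheme for learning gravity compensation in flexible robot arms. *Automatica* 30(6), 1994.

[20] N. Z. Shor. *Minimization Methods for Non-Differentiable Functions*. Springer, 1985.

## Appendix A. Proof of Lemma 1

### A.1 Reduction to a linear function of the attitude

Use the coordinates $(e,y,R)$ with $y=c+dR\hat z$. Then
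$$r_i=e_i-y+(\beta I-R)b_i+h_i\hat z,\qquad c_z=y_3-dR_{33}.$$
For $s\in\mathbb R^n$, $t\in\mathbb R$ and $\zeta\in\mathbb R^2$, define the positive semidefinite quadratic form
$$Q(s,t,\zeta)=\sum_i\lambda_i(s_i-t+\zeta\cdot b_i)^2+\kappa|s|^2+\sum_{ij\in\mathcal G}\kappa_{ij}(s_i-s_j)^2 .$$
Let $e^a\in\mathbb R^n$ collect the $a$-th coordinates of the $e_i$. Let $R_a,I_a\in\mathbb R^2$ consist of the first two entries of row $a$ of $R$ and $I$. Then
$$\begin{aligned}2W={}&\sum_{a=1}^2Q(e^a,y_a,\beta I_a-R_a)+Q(e^3,y_3,-R_3)\\&+\ell(e^3,y_3,R_3)-2f_0dR_{33},\end{aligned} \tag{A.1}$$
where $\ell$ is affine.

With $x=(s,t)$, write $Q=x^TAx+2x^TL\zeta+\zeta^T\Gamma_0\zeta$. Since $Q\ge0$, the range of $L$ lies in the range of $A$, and
$$\min_xQ=\zeta^T\Gamma\zeta,\qquad \Gamma=\Gamma_0-L^TA^+L\succeq0,$$
where $A^+$ is the pseudoinverse.

Let $2\ell_0\cdot x$ be the part of $\ell$ that is linear in $x$. At the given stationary point, $Ax+L\zeta+\ell_0=0$ in the third coordinate, so $\ell_0$ lies in the range of $A$. Hence $\min_x(Q+\ell)$ is finite for every $\zeta$, and it equals $\zeta^T\Gamma\zeta$ plus an affine function of $\zeta$.

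The first two columns of $R$ are orthonormal, so $\sum_{a=1}^3R_a^T\Gamma R_a=\operatorname{tr}\Gamma$. The quadratic terms in $R$ therefore sum to a constant. Minimizing (A.1) over $(e,y)$ gives
$$\widehat W(R)=\text{const}-\operatorname{tr}(B^TR),\qquad B=\begin{bmatrix}\beta\Gamma&0\\ \zeta_0^T&f_0d\end{bmatrix}, \tag{A.2}$$
for some $\zeta_0\in\mathbb R^2$. Whatever $\zeta_0$ is, all eigenvalues of $B$ are real and nonnegative.

### A.2 Global minimality

Let $(e^\circ,y^\circ,R^\circ)$ be the stationary point. Since $W$ is convex in $(e,y)$, the smooth function $W(e^\circ,y^\circ,\cdot)-\widehat W\ge0$ vanishes at $R^\circ$. So $\widehat W$ is stationary at $R^\circ$. By (A.2), $\operatorname{tr}(B^TR^\circ X)=0$ for all skew-symmetric $X$. Thus
$$B=R^\circ S\qquad\text{with }S\text{ symmetric}.$$

We claim that $S\succeq0$. Suppose not, and let $s_0>0$ be the least modulus of a negative eigenvalue of $S$. The form $\phi(x)=-x^TSx$ satisfies $|Sx|^2\ge s_0\phi(x)$. Also $x^TR^\circ x\ge\cos\vartheta\,|x|^2$ for all $x$, where $\vartheta=\vartheta(R^\circ)<\pi/2$. Along the flow $\dot x=-Bx$,
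$$\dot\phi=2(Sx)^TR^\circ(Sx)\ge2s_0\cos\vartheta\ \phi .$$
A solution starting with $\phi>0$ therefore grows exponentially. But the eigenvalues of $-B$ are nonpositive, so all solutions grow at most polynomially. This proves the claim.

Write $S=\sum_js_jx_jx_j^T$ with $s_j\ge0$ and orthonormal $x_j$. For every rotation $R$,
$$\operatorname{tr}(B^TR)=\sum_js_j\,(R^\circ x_j)\cdot(Rx_j)\le\sum_js_j=\operatorname{tr}(B^TR^\circ). \tag{A.3}$$
Hence the stationary point is a global minimizer.

### A.3 Uniqueness

Let $\kappa>0$, and let the hooks with $\lambda_i>0$ be noncollinear. If $Q(s,t,\zeta)=0$, then $s=0$ and $\zeta\cdot b_i=t$ at those hooks, so $\zeta=0$ and $t=0$. Thus $Q$ and $\Gamma$ are positive definite, and $\operatorname{rank}S=\operatorname{rank}B\ge2$.

Equality in (A.3) now makes $R$ and $R^\circ$ agree on a plane, so $R=R^\circ$. For this attitude, $W$ is strictly convex in $(e,y)$. ∎

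## Appendix B. Proof of Lemma 2

Suppose that a sequence $(q_k,u_k)$ has $\vartheta\le\vartheta_0$, residual tending to zero, and $P_{u_k}(q_k)-P^*(u_k)>\eta$. The barrier terms cancel in $\sum_iG_i$, so $\sum_ie_i$ is bounded. Since $|e_i-e_j|<\varepsilon$, the sequence is bounded. Pass to a subsequence converging to $(q_\infty,u_\infty)$.

If $q_\infty\in\mathcal Q$, it is an equilibrium with $\vartheta\le\vartheta_0$. It is a minimizer by Theorem 1, which contradicts the choice of the sequence.

Otherwise some edge reaches the barrier in the limit. Form the function (10) with $\lambda_i=|G_i|/l_i$ and the coefficients (11), all evaluated at $(q_k,u_k)$. By (12), its gradient at $q_k$ tends to zero. Divide it by the largest of the $\lambda_i$ and $\kappa_{ij}$, which tends to infinity, and pass to a further subsequence. The limit
$$W_\infty=\frac12\sum_i\lambda_i^\infty|r_i|^2+\frac12\sum_{ij\in\mathcal G}\kappa_{ij}^\infty|e_{ij}|^2$$
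has a nonzero coefficient and is stationary at $q_\infty$. By Lemma 1, $q_\infty$ minimizes $W_\infty$.

If $\kappa_{ij}^\infty>0$, then $|e_{ij}|^2=\rho$ at $q_\infty$. If $\lambda_i^\infty>0$, then $|G_i|\to\infty$, while $|G_i|(1-|r_i|/l_i)\le\operatorname{res}\to0$. Hence $|r_i|=l_i$ at $q_\infty$.

Now take any configuration in $\mathcal Q$, and move each drone with a taut cable slightly toward its hook. The result has $|r_i|<l_i$ for all $i$ and $|e_{ij}|^2<\rho$ on all edges. Its value of $W_\infty$ is strictly smaller than that of $q_\infty$, a contradiction. ∎

## Appendix C. Proof of Lemma 3

Fix $T$ and suppress the index $k$. Call a quantity *tame* if it is $O(E_k^N)$ for some $N$. A negligible quantity remains negligible after multiplication by a tame one, or after taking a root. Write $f\approx f'$ if $\sup_{[0,T]}|f-f'|$ is negligible, and $f\approx_2f'$ if the $L^2$ distance is negligible. Constants $C$ are independent of $k$ and $T$.

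We use an elementary interpolation fact.

**(I)** *Let $f$ have a tame Lipschitz constant $L\ge1$. If $\int_0^Tt(T-t)|f|^2$ is negligible, or if $\int_0^tf\approx0$, then $f\approx0$.*

To see this, let $|f|$ attain its maximum $s>0$ at $t_0$. The component of $f$ along $f(t_0)$ is at least $s/2$ on an interval of length $\delta=\min\{T/2,s/(2L)\}$. So the first integral is at least $s^2\delta^3/24$, and the primitive varies by at least $s\delta/2$. In either case $s$ is negligible.

By (7), the velocities, $|e|$ and the quantities $(\rho-|e_{ij}|^2)^{-1}$ are tame. So are $G_i$ and the Hessian of $U$ along the motion. Since $v\approx_20$ and $u\approx u(0)$,
$$\xi_i\approx\xi_i(0),\qquad G_i\approx\bar G_i:=G_i(0).$$

### C.1 The cables align with the commanded forces

Write $\bar G_i=|\bar G_i|\nu_i$ with $|\nu_i|=1$. Test the first equation of (2) with $\psi=t(T-t)(r_i-l_i\nu_i)$. Wherever $|r_i|=l_i$, we have $\psi\cdot r_i\ge0$. Integration by parts gives
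$$0\le\int\psi\cdot r_i\,d\Lambda_i=\int_0^T\big[\psi\cdot(G_i-k_dv_i)+m_i\dot\psi\cdot v_i\big]dt .$$
The right side differs negligibly from $\int_0^T\psi\cdot\bar G_i\,dt$. Since $|r_i|\le l_i$,
$$-\psi\cdot\bar G_i\ge t(T-t)\,|\bar G_i|\,\frac{|r_i-l_i\nu_i|^2}{2l_i}.$$
So the integral of the last expression is negligible. Multiplying by $|\bar G_i|$ and applying (I), we obtain
$$|\bar G_i|\,(r_i-l_i\nu_i)\approx0. \tag{C.1}$$
In particular, $G_i\approx|G_i|r_i/l_i$ and $r_i\times G_i\approx0$.

### C.2 The center of mass is nearly at rest

The total momentum $\Pi=m_0\dot c+\sum m_iv_i$ satisfies $\dot\Pi=\sum(G_i-k_dv_i)-m_0g\hat z$. Put
$$c_1=\Pi(0)/m_0,\qquad c_2=\sum_i\bar G_i/m_0-g\hat z .$$
Then
$$\dot c\approx_2c_1+c_2t,\qquad c\approx c(0)+c_1t+\tfrac12c_2t^2 .$$
Since $|c-\xi_1|\le C$, evaluation at $0$, $T/2$ and $T$ gives $|c_2|\le C/T^2+o(1)$. For large $T$ and $k$ this is at most $g/2$. Hence some index $j$ has $|\bar G_j|\ge m_0g/(2n)$. By (C.1), $p_j\approx p_j(0)$.

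The distance $|c-p_j|$ is constant. With $x=c(0)-p_j(0)$, the polynomial
$$|x+c_1t+\tfrac12c_2t^2|^2-|x|^2$$
is therefore negligible on $[0,T]$, and so are its coefficients. Those of $t^4$ and $t^2$ are $|c_2|^2/4$ and $|c_1|^2+x\cdot c_2$. Thus $c_1$ and $c_2$ are negligible, and
$$c\approx c(0),\qquad \dot c\approx_20,\qquad \sum_iG_i\approx m_0g\hat z. \tag{C.2}$$

### C.3 The rotation is slow

Let $H$ be the total angular momentum about $c(0)$. The cable forces cancel in its balance, so
$$\dot H=\sum_i(\xi_i-c(0))\times(G_i-k_dv_i)-m_0g\,(c-c(0))\times\hat z .$$
Thus $H\approx H(0)+Zt$, where $Z=\sum_i(\xi_i(0)-c(0))\times\bar G_i$. By (C.2) and $v\approx_20$,
$$\omega\approx_2\tilde\omega:=(RJR^T)^{-1}(H(0)+Zt).$$
The function $\tilde\omega$ is tame and has a tame Lipschitz constant.

The body-fixed unit vector $a=(p_j-c)/|p_j-c|$ satisfies $a\approx a(0)$ and $\dot a=\omega\times a$. Hence $\int_0^t\tilde\omega\times a\approx0$, and (I) gives $\tilde\omega\times a\approx0$.

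The moment of inertia $J_a=a^TRJR^Ta>0$ is constant in time. Taking the component of $RJR^T\tilde\omega$ along $a$ yields
$$\tilde\omega\approx\dot\varphi\,a(0),\qquad \varphi(t):=J_a^{-1}\,a(0)\cdot\big(H(0)t+\tfrac12Zt^2\big).$$
Let $\widetilde R(t)$ be the rotation by $\varphi(t)$ about $a(0)$. The derivative of $\widetilde R^TR$ has operator norm $|\omega-\dot\varphi\,a(0)|$, so $\widetilde R(t)\approx R(t)R(0)^T$.

The latter rotation has angle at most $2\vartheta_0<\pi$. Since $\varphi$ is continuous and $\varphi(0)=0$, it follows that $|\varphi|<\pi$ on $[0,T]$ for large $k$. As $\varphi$ is a quadratic polynomial, $|\dot\varphi|\le C/T$. Therefore $|\tilde\omega|$ and $|H(0)+Zt|$ are at most $C/T+o(1)$ on $[0,T]$, and $|Z|\le C/T^2+o(1)$. Using $r_i\times G_i\approx0$, we conclude that
$$\Big|\sum_i(p_i-c)\times G_i\Big|\le C/T^2+o(1). \tag{C.3}$$

### C.4 The energy is small at some time

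Choose $t\in[0,T]$ at which $|v|^2+|\dot c|^2+|\omega-\tilde\omega|^2$ is at most its mean value, which is negligible. At that time, by (C.1)–(C.3) and the bound on $\tilde\omega$,
$$\mathcal K\le C/T^2+o(1),\qquad \operatorname{res}(q,u)\le C/T^2+o(1).$$
Let $\delta$ be given by Lemma 2 for $\eta/2$. If $T$ is so large that $C/T^2<\min\{\eta/2,\delta\}$, then $V(t)\le\eta$ for all large $k$. ∎
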